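# Strong convergence of a projection algorithm for affine split equilibrium problems: an exact test on the numerical range

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projection algorithm of Yen, Muu and Huyen for split problems with paramonotone equilibria. We take an affine bifunction on a whole Hilbert space, a convex quadratic objective and a surjective coupling operator. For stepsizes of order $k^{-p}$, $1/2<p<1$, an integral test determines exactly which bounds on the numerical range of the equilibrium operator guarantee strong convergence on all such solvable problems. When the test fails, so does strong convergence, for some compact, normal, strictly monotone operator obeying the bound. In the same setting, strong convergence always holds for paramonotone operators whose skew part has rank two, as in the Nash–Cournot model. Both positive results are false for harmonic stepsizes.

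## 1 Introduction and the Problem Statement

Let $H_1,H_2$ be real Hilbert spaces, $K\subseteq H_1$ a closed convex set and $A:H_1\to H_2$ a bounded linear operator. For a bifunction $f$ and a convex function $g$, Yen, Muu and Huyen [12] considered the problem

$$\text{Find }x^*\in K:\quad f(x^*,y)\ge0\ \ \forall y\in K,\qquad g(Ax^*)\le g(u)\ \ \forall u\in H_2.\tag{SEO}$$

Their algorithm follows a vanishing subgradient step for $f$, taken from [11], by a nonvanishing proximal step for $g$ and a Mann average.

Theorem 1 of [12] asserts strong convergence for paramonotone $f$. However, Claim 5 of its proof discards the inner product of a weakly null sequence with a sequence that is only known to be bounded. For general convex data, strong convergence is not to be expected, in view of examples such as Hundal's [7]. The problems computed in [12] have an affine operator and a quadratic $g$, and such data give more reason for hope. We therefore ask when the assertion is true for

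$$K=H_1,\qquad f(x,y)=\langle Mx+q,y-x\rangle,\qquad g(u)=\tfrac12\langle Gu,u\rangle+\langle q',u\rangle.\tag{1}$$

Here $M$ is bounded, linear and monotone, and $G$ is bounded, self-adjoint and positive semidefinite.

Powers of one averaged linear operator converge strongly [4], and so do ordered products of decreasing positive contractions [1]. Products of three orthogonal projections in an irregular order need not [9], [10]. Our iteration is ordered, but its factors vary and are not self-adjoint. It belongs to the two-scale methods of [2], [3], [5], which also treat hierarchical problems without a common solution. The strong convergence results there rest on hypotheses such as strong monotonicity, strong minima or inf-compactness. We use none of these.

Write $D=(M+M^*)/2$, $S=(M-M^*)/2$ and $d(x)=\langle Dx,x\rangle$. The numerical range of the complexification of $M$ is

$$W(M)=\{d(x)+d(y)+2i\langle Sx,y\rangle:\ \|x\|^2+\|y\|^2=1\}.$$

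Throughout, $\Omega$ is a compact convex subset of $\{\operatorname{Re}z\ge0\}$, symmetric about the real axis and not contained in the imaginary axis. Put

$$\Theta(\lambda)=\max_{z\in\Omega}\frac{|\operatorname{Im}z|}{\operatorname{Re}z+\lambda}\qquad(\lambda>0).$$

Take stepsizes of order $k^{-p}$ with $1/2<p<1$. We prove that the algorithm converges strongly on all solvable problems (1) with $W(M)\subseteq\Omega$ and $A$ surjective if and only if

$$\int_0^1\frac{d\lambda}{\lambda\,\ln^2(2+\Theta(\lambda))}=+\infty.\tag{T}$$

Self-adjoint and angle-bounded operators correspond to bounded $\Theta$. The test allows $\Theta$ to grow like $\exp\sqrt{\ln(1/\lambda)}$, but it does not cover all cocoercive operators.

The next section contains two auxiliary lemmas. The third gives the algorithm and the convergence theorems. It ends with the market model and two examples.

## 2 Preliminaries

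The operator $M$ is *paramonotone* if $d(x)=0$ implies $Mx=0$. We put

$$\|x\|_\lambda^2=d(x)+\lambda\|x\|^2,\qquad L(\sigma)=\log_2\bigl(2+\Theta(2^{-\sigma})\bigr).$$

For $\lambda'<\lambda$ we have $\Theta(\lambda)\le\Theta(\lambda')\le(\lambda/\lambda')\Theta(\lambda)$. Hence $L$ is nondecreasing and 1-Lipschitz, and (T) means $\int_0^\infty L^{-2}=\infty$. The letter $C$ denotes constants independent of the running indices, and $\asymp$ denotes two-sided bounds with such constants.

**Lemma 1** *Let $W(M)\subseteq\Omega$.*

(i) *$|\langle Sx,y\rangle|\le\Theta(\lambda)\|x\|_\lambda\|y\|_\lambda$ for all $x,y$.*

(ii) *Suppose that* (T) *holds, or that $M$ is paramonotone and $S$ has finite rank. Then for each $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\|Mx\|\le\varepsilon\|x\|+C_\varepsilon d(x)^{1/2}\quad\forall x.\tag{2}$$
*In particular,* (T) *implies paramonotonicity.*

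*Proof* By definition, $2|\langle Sx,y\rangle|\le\Theta(\lambda)(\|x\|_\lambda^2+\|y\|_\lambda^2)$. Replacing $(x,y)$ by $(tx,y/t)$ and minimizing gives (i).

Since $\|Dx\|^2\le\|D\|d(x)$, it suffices to prove (2) for $S$. Under (T) we have $L(\sigma)\le\sigma/4$ for arbitrarily large $\sigma$, so $\liminf_{\lambda\to0}\sqrt\lambda\,\Theta(\lambda)=0$. By (i), $\|Sx\|\le C\Theta(\lambda)(d(x)^{1/2}+\sqrt\lambda\|x\|)$ for $\lambda\le1$, which gives the estimate.

In the other case, its failure would give unit vectors $x_n$ with $d(x_n)\to0$ and $\|Sx_n\|\ge\varepsilon$. A weak cluster point $x$ would satisfy $d(x)=0$ and $Mx=Sx\ne0$. □

**Lemma 2** *Suppose $\sum_l\|X_{l+1}-X_l\|^2<\infty$. Let $(n_i)$ be nondecreasing positive integers with $\sum n_i^{-2}=\infty$. Then, along some sequence $i\to\infty$, we have $n_i\le i/2$ and $\|X_{i+n_i}-X_i\|\to0$.*

*Proof* Fix $l$ and let $i_0$ be the least $i$ with $i\le l<i+n_i$. There are at most $n_{i_0}$ such indices $i$, and each has $n_i\ge n_{i_0}$. Hence
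$$\sum_i\frac{\|X_{i+n_i}-X_i\|^2}{n_i^2}\le\sum_i\frac1{n_i}\sum_{l=i}^{i+n_i-1}\|X_{l+1}-X_l\|^2\le\sum_l\|X_{l+1}-X_l\|^2.$$
The series $\sum n_i^{-2}$ still diverges when the indices with $n_i>i/2$ are removed. □

## 3 The Algorithm and its Convergence

**Assumptions**

(A1) The data have the form (1), and (SEO) has a solution.

(A2) $A$ is surjective.

(A3) The stepsizes satisfy $\beta_k\asymp k^{-p}$ for some $p\in(1/2,1)$.

We absorb the proximal parameter of [12] into $g$, so that $\operatorname{prox}_g(u)$ minimizes $g(v)+\frac12\|v-u\|^2$.

### 3.1 Algorithm

**Algorithm 3.1** ([12], for the data (1)). Fix $\delta,\xi>0$ and sequences with
$$0<a\le a_k\le a'<1,\qquad \xi\le\rho_k\le4-\xi,\qquad \beta_k>0,\quad \sum\beta_k=\infty,\quad\sum\beta_k^2<\infty.$$

*Step 0.* Choose $x_1\in H_1$.

*Step k.* Compute
$$\alpha_k=\frac{\beta_k}{\max\{\delta,\|Mx_k+q\|\}},\qquad y_k=x_k-\alpha_k(Mx_k+q),$$
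$$r_k=(I-\operatorname{prox}_g)(Ay_k),\qquad \mu_k=\frac{\rho_k\|r_k\|^2}{2\|A^*r_k\|^2},$$
$$z_k=y_k-\mu_kA^*r_k,\qquad x_{k+1}=a_kx_k+(1-a_k)z_k.$$
If $A^*r_k=0$, the value of $\mu_k$ is immaterial, and we set $\mu_k=\rho_k/2$.

**Remark 1** If $M$ is paramonotone, the four assumptions of [12] hold. Indeed, the only diagonal $\varepsilon$-subgradient is $Mx+q$, and $f(\cdot,y)$ is continuous and concave. At an equilibrium $x^*$ we have $f(x^*,y)=0$ and $f(y,x^*)=-d(y-x^*)$.

**Theorem 1** *Assume* (A1)–(A3) *and one of the following conditions:*

(i) *$W(M)\subseteq\Omega$, where $\Omega$ satisfies* (T);

(ii) *$M$ is paramonotone and $M-M^*$ has rank two.*

*Then $(x_k)$ converges strongly to the solution of* (SEO) *nearest to $x_1$.*

**Theorem 2** *Suppose that $\Omega$ does not satisfy* (T). *Fix any parameters of Algorithm 3.1 satisfying* (A3). *Then there are data* (1) *on a separable space $H_1=H_2$, with $A=I$, such that:*

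- *$M$ is compact, normal and strictly monotone, and $W(M)\subseteq\Omega$;*
- *$0$ is the unique solution of* (SEO);
- *for some $x_1$, the sequence $(x_k)$ does not converge strongly.*

**Remark 2** Theorem 2 allows $a_k=1/2$. By Remark 1, it disproves the strong convergence statement of [12].

For the proofs we move a solution to the origin, so that $q=0$ and $q'=0$. Put $B=A^*G(I+G)^{-1}A$ and $b(x)=\langle Bx,x\rangle$. The solution set is $V=\ker M\cap\ker B$. Moreover $A^*r_k=By_k$, $\|r_k\|^2\le b(y_k)$, and
$$x_{k+1}=x_k-s_kMx_k-m_kBy_k,\qquad s_k=(1-a_k)\alpha_k,\quad m_k=(1-a_k)\mu_k.\tag{3}$$
By (A2), $m_k\asymp1$.

Let $\tau_k=\sum_{i<k}s_i$, and let $x(\tau)$ be the piecewise affine curve with $x(\tau_k)=x_k$. On $[\tau_k,\tau_{k+1})$ put $y(\tau)=y_k$, $\kappa(\tau)=m_k/s_k$ and $e(\tau)=M(x(\tau)-x_k)$. Then
$$\dot x=-Mx-\kappa By+e.\tag{4}$$
Finally, put $\ell=d(x)+\kappa b(x)+\kappa b(y)+\|e\|$. We need four lemmas.

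**Lemma 3** *Assume* (A1) *and* (A2), *and allow any $\alpha_k\in(0,\beta_k/\delta]$. Then $\|x_k\|$ converges. Moreover,*
$$\sup_{k\ge k_0}\|x_k\|+\int_{\tau\ge\tau_{k_0}}\ell\le C,\qquad\int_{\tau\ge\tau_{k_0}}\|e\|\le C\Bigl(\sum_{k\ge k_0}\beta_k^2\Bigr)^{1/2},$$
*where $C$ depends on $k_0$ and the orbit only through a bound for $\|x_{k_0}\|$.*

*Proof* We have
$$\|y_k\|^2\le(1+C\beta_k^2)\|x_k\|^2-2\alpha_kd(x_k),$$
$$\|z_k\|^2=\|y_k\|^2-2\mu_kb(y_k)+\tfrac12\rho_k\mu_k\|r_k\|^2\le\|y_k\|^2-\tfrac12\xi\mu_kb(y_k).$$
By convexity,
$$\|x_{k+1}\|^2\le(1+C\beta_k^2)\|x_k\|^2-2s_kd(x_k)-\tfrac12\xi m_kb(y_k).$$
Thus $\|x_k\|$ is bounded and convergent, and $\sum_{k\ge k_0}(s_kd(x_k)+b(y_k))\le C$.

Also $\|y_k-x_k\|+\|x_{k+1}-x_k\|\le C(\beta_k+b(y_k)^{1/2})$. So the integral of $\ell$ over $[\tau_k,\tau_{k+1})$ is at most $C(s_kd(x_k)+b(y_k)+\beta_k^2)$, and that of $\|e\|$ is at most $C\beta_k(\beta_k+b(y_k)^{1/2})$. Summation finishes the proof. □

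For the algorithm itself, boundedness gives $s_k\asymp\beta_k$. Under (A3) it follows that
$$\kappa(\tau)\asymp(1+\tau)^\nu,\qquad\nu=\frac p{1-p}>1.\tag{5}$$
The next lemma uses that $\kappa$ changes only by a bounded factor when $\tau$ doubles.

**Lemma 4** *Assume* (A1)–(A3). *Let $T\ge1$, let $\pi$ be a signed measure on $[0,4T]$ of total variation at most $2$, and let $X(\tau)=\int x(\tau+h)\,d\pi(h)$. Then*
$$\bigl|\|X(\tau')\|^2-\|X(\tau)\|^2\bigr|\le C\int_\tau^{\tau'+4T}\ell\qquad(T\le\tau\le\tau').$$

*Proof* Since $\langle SX,X\rangle=0$, equation (4) gives
$$\frac12\frac d{d\tau}\|X\|^2=-d(X)+\int\langle(e-\kappa By)(\tau+h),X(\tau)\rangle\,d\pi(h).$$
By (5), $\kappa(\tau+h)\asymp\kappa(\tau)$. The Cauchy–Schwarz inequality for $d$ and $b$ therefore bounds the absolute value of the right side by $C\int\ell(\tau+h)\,d|\pi|(h)$. Now integrate. □

Define $Q_jx(\tau)=2^{-j}\int_\tau^{\tau+2^j}x$ and
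$$X_j=Q_jx(2^j),\qquad T_j=\tfrac23Q_j^2x(2^j)+\tfrac13Q_j^2x(2^{j+1}),\qquad E_j=\int_{2^j}^{2^{j+3}}\ell.$$
Note that $\sum E_j<\infty$. The following is a nonautonomous version of the square function estimate for ergodic averages [8].

**Lemma 5** *Under* (A1)–(A3), *$\sum_j\bigl(\|X_{j+1}-X_j\|^2+\|T_{j+1}-T_j\|^2\bigr)<\infty$.*

*Proof* Fix $n\in\{1,2\}$. Put $Y_{j,i}=Q_j^nx(i2^j)$, $N_j=\|Y_{j,1}\|^2$ and $\pi_l=2^{-n}\binom nl$. Then
$$Q_{j+1}^nx(i2^j)=\sum_{l=0}^n\pi_lY_{j,i+l}.$$
For $i=1,2$, the variance identity and Lemma 4 with $T=2^j$ give
$$\sum_{l<l'}\pi_l\pi_{l'}\|Y_{j,i+l}-Y_{j,i+l'}\|^2=\sum_l\pi_l\|Y_{j,i+l}\|^2-\|Q^n_{j+1}x(i2^j)\|^2=N_j-N_{j+1}+O(E_j).$$
Hence the left side is summable in $j$.

The case $i=1$ shows that $Y_{j,1}-Y_{j,2}$ is square summable. For $i=2$ the convex combination equals $Y_{j+1,1}$, so $Y_{j,2}-Y_{j+1,1}$ is square summable too. Taking $n=1$ and $n=2$ gives the two assertions. □

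For the last lemma, let $A=I$, $0\le B\le I/8$ and $\|M\|\sup_k\beta_k\le\delta/2$. Such a $B$ arises from $G=B(I-B)^{-1}$, and $\mu_k=\rho_k/2$. Let $\tau_k$ and $\kappa$ correspond to $\alpha_k=\beta_k/\delta$. Assumption (A3) is not needed here.

**Lemma 6** *Let $u$ be a bounded, locally Lipschitz curve on a half-line $[T,\infty)$, with $\|u\|\ge1$ and $u(\tau)\rightharpoonup0$. Suppose that $\dot u+Su=B^{1/2}v+v'$, where*
$$\int_T^\infty\Bigl(d(u)+\kappa b(u)+\frac{\|v\|^2}\kappa+\|v'\|\Bigr)<\infty.\tag{6}$$
*Then some sequence generated by Algorithm 3.1 does not converge strongly.*

*Proof* With $\alpha_k=\beta_k/\delta$, the recursion (3) is linear. Start it at an index $k_0$ from $x_{k_0}=u(\tau_{k_0})$. By (4),
$$\frac d{d\tau}\langle x,u\rangle=-\langle Dx,u\rangle-\kappa\langle By,u\rangle+\langle e,u\rangle+\langle B^{1/2}x,v\rangle+\langle x,v'\rangle.$$
By Lemma 3, (6) and Cauchy–Schwarz, the total variation of $\langle x,u\rangle$ on $[\tau_{k_0},\infty)$ is less than $1/2$ if $k_0$ is large. Then $\langle x_k,u(\tau_k)\rangle\ge1/2$ for all $k\ge k_0$. As $u\rightharpoonup0$, this excludes strong convergence.

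Each linear step differs from $I$ by at most $\frac12+2\cdot\frac18\cdot\frac32<1$ in norm, so it is invertible. The orbit therefore extends back to $k=1$. A sufficiently small nonzero multiple of it satisfies $\|Mx_k\|\le\delta$ for all $k$, and is thus generated by Algorithm 3.1. □

**Proof of Theorem 1.** Place the origin at the solution nearest to $x_1$, so that $x_1\perp V$. Monotonicity gives $\ker M=\ker M^*$, so (3) keeps every $x_k$ in $V^\perp$. Let $R=\lim\|x_k\|$. We must show that $R=0$. In both cases (2) holds.

A *mean of order $j$* is an integral of $x$ against a probability density that is bounded by $2^{-j}$ and supported in $[2^j,2^{j+2}]$. Both $X_j$ and $T_j$ are such means. In Claims 1 and 2, $Y_j$ denotes any mean of order $j$.

*Claim 1: $\|Y_j-x(2^j)\|\to0$.*

Fix $h>0$ and let $\Delta(\tau)=x(\tau+h)-x(\tau)$. Pair (4) with $\Delta(\tau)$ and integrate. For large $\tau$ we obtain
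$$\|\Delta(\tau)\|^2\le C\int_\tau^{\tau+h}(\|Mx\|+\ell)+C\bigl(\ell(\tau)+\ell(\tau+h)\bigr)^{1/2}\int_\tau^{\tau+h}\ell^{1/2}.$$
Both integrals tend to zero, by (2) and the integrability of $\ell$. Also $\ell(\tau)+\ell(\tau+h)\le1$ for arbitrarily large $\tau$. Hence $\liminf\|\Delta(\tau)\|=0$. Lemma 4 now gives
$$\|x(\tau+h)-x(\tau)\|^2\le C\int_\tau^\infty\ell\qquad(\tau\ge1,\ 0\le h\le4\tau),$$
with $C$ independent of $h$. The claim follows.

*Claim 2: $Y_j\rightharpoonup0$. Moreover, with $Z(\tau)=\int_0^\tau x$,*
$$\sup_{\tau\le2^{j+2}}|\langle x(\tau)+SZ(\tau),Y_j\rangle|\to0.\tag{7}$$

By convexity and (5),
$$d(Y_j)+\kappa(2^j)b(Y_j)\le C2^{-j}E_j.\tag{8}$$
So every weak cluster point of $(Y_j)$ has $d=b=0$. By paramonotonicity it lies in $V$. It also lies in $V^\perp$, so it is zero.

Next, (4) gives
$$\langle x(\tau)+SZ(\tau),Y_j\rangle=\Bigl\langle x_1+\int_0^\tau e,\,Y_j\Bigr\rangle-\int_0^\tau\langle Dx+\kappa By,Y_j\rangle.\tag{9}$$
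The vectors $x_1+\int_0^\tau e$ form a relatively compact set, so the first term tends to zero uniformly. By (5) and (8),
$$|\langle Dx+\kappa By,Y_j\rangle|\le C(2^{-j}E_j\,\ell)^{1/2}\quad\text{on }[0,2^{j+2}].\tag{10}$$
Thus the last term of (9) is $O(E_j^{1/2})$, which proves (7). Testing all earlier increments against a late point of small residual is an idea from [6].

Below we write $Z_j=Q_jZ(2^j)$.

*Claim 3: $R=0$ in case* (i).

Let $n_i=\lceil2L(2i)\rceil$. By (T) and Lemmas 2 and 5, there is a sequence $i\to\infty$ such that $j=i+n_i\le3i/2$ and $\|X_j-X_i\|\to0$.

Take $\lambda=4^{-i}$. Then $\Theta(\lambda)\le2^{(j-i)/2}$, and
$$\|Z_i\|_\lambda\le\int_0^{2^{i+1}}\|x\|_\lambda\le C2^{i/2},\qquad\|X_j\|_\lambda^2\le C2^{-j}(E_j+2^{j-2i})=o(2^{-j}).$$
Lemma 1 gives $\langle SZ_i,X_j\rangle\to0$. Averaging (7) over $[2^i,2^{i+1}]$ then gives $\langle X_i,X_j\rangle\to0$. Hence $X_j\to0$ along this sequence, and $R=0$ by Claim 1.

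*Claim 4: $R=0$ in case* (ii).

Suppose $R>0$, and write $\omega(x,y)=\langle Sx,y\rangle$. The identity $Q_jZ(\tau+2^j)-Q_jZ(\tau)=2^jQ_j^2x(\tau)$ gives
$$Z_{j+1}-Z_j=\tfrac32\,2^jT_j.\tag{11}$$
By (7) and Claim 1,
$$c_j:=-\omega(Z_j,T_j)=\langle X_j,T_j\rangle+o(1)\to R^2.$$

For $Y=T_j$ and $Y=T_{j+1}$, (9) and (10) show that $\langle x+SZ,Y\rangle$ varies by $O(E_j+E_{j+1})$ on $[2^j,2^{j+2}]$. Therefore
$$\langle X_{j+1}-X_j,Y\rangle+\tfrac32\,2^j\omega(T_j,Y)=O(E_j+E_{j+1}).$$
Subtracting these two relations and using Lemma 5, we obtain
$$\sum_j2^j|\omega(T_j,T_{j+1})|<\infty.\tag{12}$$

Let $\Pi$ be the orthogonal projection onto the range of $S$. This range is a plane on which $\omega$ is nondegenerate. For large $j$ put $U_j=\Pi Z_j$ and $V_j=\Pi T_j/c_j$. By Claim 2, $V_j\to0$. By (11),
$$\omega(U_{j+1},V_j)=-1=\omega(U_{j+1},V_{j+1}).$$
In a plane this forces $V_{j+1}-V_j=\eta_j2^{-j}U_{j+1}$ for a scalar $\eta_j$. Pairing with $V_j$ gives $\eta_j=2^j\omega(V_j,V_{j+1})$, so $\sum|\eta_j|<\infty$ by (12).

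Let $R_j=\sup_{l\ge j}2^{-l}\|U_l\|$, which is finite because $x$ is bounded. Summing the differences of $V_l$ gives
$$\sup_{l\ge j}\|V_l\|\le2R_j\sum_{l\ge j}|\eta_l|=o(R_j).$$
By (11), $2^{-l-1}U_{l+1}=\frac12\,2^{-l}U_l+\frac34c_lV_l$. So $R_{j+1}\le\frac23R_j$ for large $j$. Consequently
$$1=|\omega(U_j,V_j)|\le C2^jR_j^2\le C(8/9)^j\to0,$$
a contradiction. □

**Proof of Theorem 2.** We construct a curve as in Lemma 6. As in [7], [9], [10], it turns slowly through an orthonormal sequence. Here the turning is produced by skew couplings to auxiliary coordinates, which $B$ suppresses one after another.

Since (T) fails, $L\to\infty$. Thus $\Omega$ meets the imaginary axis, and $0\in\Omega$ by symmetry and convexity. Fix a large integer $J$ with $L(J)\ge6$. For $\sigma\ge J$ put
$$\theta(\sigma)=\frac6{L(\sigma)},\qquad t(\sigma)=\int_J^\sigma\theta.$$
The function $\theta$ is nonincreasing and square integrable. Since $L$ is 1-Lipschitz, we have $t(\sigma)\to\infty$ and $|\theta'|\le\theta/6$. In particular $\theta(\sigma)\le2^{|\sigma-\sigma'|/4}\theta(\sigma')$.

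For integers $l\ge J$ and $n\ge0$, write $\theta_l=\theta(l)$, $t_l=t(l)$ and $\sigma_n=t^{-1}(n)$. Put $\sigma_{-1}=J$.

Let $I_n=\{l:\lfloor t_l\rfloor\in\{n-1,n\}\}$, a finite set. Let $F_n$ be a Euclidean space with orthonormal basis $h_n$ and $\psi_{l,n}$, $l\in I_n$. Put $H_1=H_2=\bigoplus_nF_n$. Each $l$ belongs to exactly two sets $I_n,I_{n+1}$, and the vectors
$$\psi_l=(\psi_{l,n}+\psi_{l,n+1})/\sqrt2$$
are orthonormal.

Define
$$\gamma(n+t)=\cos\vartheta(t)\,h_n+\sin\vartheta(t)\,h_{n+1},\qquad\vartheta(t)=\tfrac\pi2(3t^2-2t^3),\quad0\le t\le1.$$
This is a weakly null curve of unit vectors with bounded Lipschitz derivative. Put $\gamma_l=\gamma'(t_l)$.

*Claim 1: There is a compact normal operator $M$ with $W(M)\subseteq\Omega$, $\|M\|\le C2^{-J}$ and $D=c_nI>0$ on $F_n$, such that*
$$S\psi_l=-2^{-l}\gamma_l,\qquad\langle Sh_n,h_{n'}\rangle=0,\qquad\sum_nc_n2^{\sigma_{n+1}}<\infty.\tag{13}$$

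On $F_n$ define $Sx=\langle x,h_n\rangle v_n-\langle x,v_n\rangle h_n$, where
$$v_n=\sqrt2\sum_{l\in I_n}2^{-l}\langle\gamma_l,h_n\rangle\psi_{l,n}.$$
The first two relations in (13) follow. With $\lambda_n=2^{-\sigma_{n-1}}$, we have $\|v_n\|\le C_0\lambda_n$ for an absolute constant $C_0$.

Points with positive real part are dense in $\Omega$. Choose one with $\operatorname{Im}z\ge\frac12\Theta(\lambda_n)(\operatorname{Re}z+\lambda_n)$. If $J$ is large, then $\operatorname{Im}z\ge C_0\lambda_n$. Shrinking $z$ towards $0$, we find
$$c_n+iC_0\lambda_n\in\Omega,\qquad0<c_n\le2C_0\lambda_n/\Theta(\lambda_n).$$
Put $M=c_nI+S$ on $F_n$. This block is normal, has norm at most $C\lambda_n$, and has numerical range $c_n+i[-\|v_n\|,\|v_n\|]\subseteq\Omega$.

It remains to check the series in (13). Let $\Delta=\sigma_{n+1}-\sigma_{n-1}$. Then
$$2\ge\int_{\sigma_{n-1}}^{\sigma_{n+1}}\theta\ge\frac{6\Delta}{L(\sigma_{n-1})+\Delta},$$
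so $\Delta\le L(\sigma_{n-1})/2$. Hence $c_n2^{\sigma_{n+1}}\le C2^{-L(\sigma_{n-1})/2}\le C\theta(\sigma_{n-1})$. This is summable, because $\theta(\sigma_n)\le\int_{\sigma_{n-1}}^{\sigma_n}\theta^2$ for $n\ge1$. The claim is proved.

For $\tau\ge2^J$ put $\varphi(\tau)=t(\log_2\tau)$ and $h(\tau)=\gamma(\varphi(\tau))$. In formulas with index $l$, we abbreviate $r=2^{-l}\tau$. Since $\gamma_l\perp\gamma(t_l)$,
$$|\langle\gamma_l,h\rangle|+\|\gamma'(\varphi)-\gamma_l\|\le C|\varphi-t_l|\le
\begin{cases}C\theta_lr^{-1/4},&r\le2,\\ C\theta_l\ln r,&r\ge2.\end{cases}\tag{14}$$

*Claim 2: There are locally Lipschitz functions $w_l$, vanishing for $r\ge2$, such that*
$$\sum_l2^{-l}w_l=\dot\varphi,\qquad|w_l|+\tau|\dot w_l|\le C\theta_lr^{3/4},\tag{15}$$
*and $\eta_l:=\dot w_l+2^{-l}\langle\gamma_l,h\rangle$ vanishes for $r<1/2$.*

Put
$$\tilde w_l(\tau)=-\min\{1,(2-r)_+\}\,2^{-l}\int_{2^J}^\tau\langle\gamma_l,h\rangle,\qquad\Phi=\dot\varphi-\sum_l2^{-l}\tilde w_l.$$
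By (14), $\tilde w_l$ satisfies the bound in (15). Therefore
$$\tau|\Phi|+\tau^2|\dot\Phi|\le C\theta(\log_2\tau)+C\sum_{l:\,r\le2}\theta_lr^{7/4}\le C\theta(\log_2\tau).$$
The functions $\zeta_l=(1-|\log_2r|)_+$ sum to one, and $\zeta_l$ is supported in $1/2\le r\le2$. So $w_l=\tilde w_l+2^l\zeta_l\Phi$ has all the required properties.

*Claim 3: The curve $u=h+\sum_lw_l\psi_l$ satisfies the hypotheses of Lemma 6 for a suitable $B$.*

By (15), $u$ is locally Lipschitz and $\|u-h\|\le C\theta(\log_2\tau)\to0$. So $u$ is bounded and weakly null. Also $\|u\|\ge\|h\|=1$.

Let $P$ be the projection onto the orthogonal complement of all the $h_n$ and $\psi_l$. Define
$$Bh_n=0,\qquad B\psi_l=2^{-l(1+\nu)}\psi_l,\qquad BP=P/8.$$
For large $J$, the norm restrictions of Lemma 6 hold. By (5), $\kappa(\tau)2^{-l(1+\nu)}\asymp2^{-l}r^\nu$. By (13) and (15),
$$\dot u+Su=\underbrace{\sum_l\eta_l\psi_l+PSh}_{B^{1/2}v}+\underbrace{\sum_l2^{-l}w_l\bigl(\gamma'(\varphi)-\gamma_l\bigr)}_{v'}.$$
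The first sum is finite at each $\tau$, so $v$ is well defined in the orthogonal complement of $\ker B$. For $r\ge1/2$ we have $|\eta_l|\le C2^{-l}\theta_l(1+|\ln r|)$. Changing variables from $\tau$ to $r$ in each term gives
$$\int(\kappa b(u)+\|v'\|)\le C\sum_l\theta_l^2\int_0^2(r^{\nu+3/2}+r^{1/2})\,dr,$$
$$\int\frac{\|v\|^2}\kappa\le C\sum_l\theta_l^2\int_{1/2}^\infty\frac{(1+|\ln r|)^2}{r^\nu}\,dr+C\int_{2^J}^\infty\frac{d\tau}{\tau^\nu}.$$
Both are finite, since $\nu>1$ and $\sum\theta_l^2<\infty$.

Finally, the component of $u$ in $F_n$ vanishes for $\tau\ge2^{\sigma_{n+1}+1}$. Hence $\int d(u)\le C\sum c_n2^{\sigma_{n+1}}<\infty$. Thus (6) holds, and Lemma 6 proves the theorem. □

### 3.2 A Practical Model and Two Examples

In the Nash–Cournot model of [12] with quadratic costs, the operator is a diagonal matrix plus the product of the vector of price slopes with the row $(1,\dots,1)$. For a continuum of generating units, its analogue on $L^2(0,1)$ is
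$$(Mx)(t)=c(t)x(t)+\beta(t)\int_0^1x,$$
with bounded $c,\beta\ge0$. Its skew part has rank zero or two. So Theorem 1 applies whenever $M$ is paramonotone and (A1)–(A3) hold, in particular without capacity constraints. No positive lower bound is needed for $c$ or for the curvature of the quadratic environmental fee.

**Example 1** (the borderline). For $0<\eta<1$, let $\Omega$ be the closed convex hull of the points
$$y\exp\bigl(-\ln^\eta(1/y)\bigr)\pm iy,\qquad0<y\le1/2.$$
Treating $y\le\lambda$ and $y\ge\lambda$ separately gives $\Theta(\lambda)\le\exp\ln^\eta(1/\lambda)$. For small $\lambda$, the choice $y=\sqrt\lambda$ gives $\Theta(\lambda)\ge\frac12\exp(2^{-\eta}\ln^\eta(1/\lambda))$. So (T) holds exactly when $\eta\le1/2$.

On $\Omega$ we have $|z|^2\le C\operatorname{Re}z$. Hence, for $\eta>1/2$, the normal operator of Theorem 2 is even cocoercive.

**Example 2** (harmonic stepsizes). Let $a_k=1/2$, and take $\beta_k=7/(2(k+1))$ and $\delta=3$ as in the computations of [12]. In Lemma 6 we then have $\kappa(\tau)\asymp e^{c\tau}$ with $c=12/7$.

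Let $(h_j)_{j\ge J}$ be an orthonormal basis, with $J$ large. Put $\theta_j=1/j!$, $\varepsilon_j=\theta_j\theta_{j+1}$, and
$$v_o=\sum_{j\text{ odd}}\theta_jh_j,\qquad v_e=\sum_{j\text{ even}}\theta_jh_j,$$
$$Sx=\langle x,v_o\rangle v_e-\langle x,v_e\rangle v_o,\qquad Dh_j=j^{-2}\varepsilon_jh_j.$$
Then $M=D+S$ is strictly monotone and $S$ has rank two. For $\Omega=\overline{W(M)}$, Cauchy–Schwarz gives
$$\Theta(\lambda)\le\sum_j\frac{\theta_j^2}{j^{-2}\varepsilon_j+\lambda}\le\sum_j\min\{j^2(j+1),\theta_j^2/\lambda\}=O(\ln^4(1/\lambda)).$$
So both conditions (i) and (ii) of Theorem 1 hold.

Let $t_J=0$ and $t_{j+1}=t_j+\pi/(2\varepsilon_j)$. Let $P_j$ be the projection onto $\operatorname{span}\{h_j,h_{j+1}\}$. Starting from $u(0)=h_J$, solve $\dot u=-P_jSu$ on $[t_j,t_{j+1}]$. This turns $\pm h_j$ into $\pm h_{j+1}$. Hence $\|u\|=1$, $u\rightharpoonup0$ and $\int d(u)\le C\sum j^{-2}$.

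On $[t_j,t_{j+1}]$ we have $\dot u+Su=(I-P_j)Su$. Its part along the $h_i$ with $i\ge j+2$ has norm at most $C\varepsilon_j/j^2$. This part is integrable, and we take it as $v'$. Its coordinate along $h_i$ for $i<j$ is at most $\varepsilon_i$ in absolute value, and such coordinates occur only for $\tau\ge t_{i+1}$. The $h_i$-coordinate of $u$ vanishes after $t_{i+1}$. With $Bh_i=\varepsilon_ie^{-ct_{i+1}}h_i$ we therefore get
$$\int\Bigl(\kappa b(u)+\frac{\|v\|^2}\kappa\Bigr)\le C\sum_i\varepsilon_i<\infty.$$
By Lemma 6, strong convergence fails. So neither part of Theorem 1 extends to $p=1$.

**Conclusion.** For unconstrained affine-quadratic problems with surjective $A$ and stepsizes of order $k^{-p}$, $1/2<p<1$, the test (T) is the exact condition on a numerical range bound for strong convergence of Algorithm 3.1. Paramonotone operators of Nash–Cournot type need no such bound. Harmonic stepsizes can fail on problems where these longer steps succeed. We have not characterized the individual operators that give strong convergence, nor treated nonsurjective $A$.
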